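# Provable limits of annealing along log-concave paths: negentropy and the optimality of the geometric path

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing estimates a normalization constant from samples drawn along a path between a proposal and a target. When the path is unconstrained, the optimal error is bounded independently of the dimension, but the optimal path is essentially a two-component mixture whose weights encode the unknown constant. We study the optimal path among log-concave distributions, the main class that can be sampled in polynomial time. For a Gaussian proposal and every log-concave target on $\mathbb R^d$, we determine the optimal error up to a logarithmic factor. First, no log-concave path has error below order $(G^2+J)/N$, up to an additive $O(1/N)$. Here $N$ is the sample size, $J$ is the negentropy of the target, and $G$ is the Gaussian Fisher–Rao distance from the proposal to the moment-matched Gaussian. The proof rests on a new dimension-free inequality that refines the thin-shell theorem. Second, matching the moments and then following the geometric path to a slightly softened target attains this bound up to a factor $\log(2+d/(1+J))$. There are targets for which every log-concave path pays this factor. Third, $O(\sqrt d)$ overlapping log-concave distributions join the standard Gaussian to any isotropic log-concave target, and this order is optimal.

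## 1 Introduction

Normalization constants are needed to compare Bayesian models, to evaluate energy-based models and to compute volumes. In high dimension they are usually estimated by annealing: one samples a sequence of distributions leading from a tractable proposal to the target, and multiplies estimates of the successive ratios [2, 4]. The accuracy depends strongly on the sequence chosen.

Chehab, Hyvärinen and Risteski [1] compared such choices under perfect sampling. They proved that the geometric path has polynomial error in exponential families. They also proved that a reparameterized arithmetic path approaches the unconstrained optimum $\pi^2/N$ of Gelman and Meng [2] as the endpoints move apart. The arithmetic path, however, is a mixture of the proposal and the unnormalized target. Sampling it requires putting the correct mass on two separated components, and that mass is the quantity being estimated. The geometric path has no such difficulty for a log-concave target, because it remains log-concave and can be sampled in polynomial time [8].

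This leaves open whether some other path is both short and easy to sample. We settle the question for log-concave paths. These include tempering, Gaussian cooling, nested convex bodies and Gaussian convolution. We place no restriction on how the path depends on the target.

1. First, we prove a lower bound for every log-concave target and every log-concave path. It involves only the mean, the covariance and the *negentropy* of the target. The key step is that the square root of the negentropy changes by at most a universal constant between overlapping log-concave distributions.
2. Second, we match the bound, up to a logarithm, with an explicit geometric path that does not use the normalization constant. The logarithm cannot be removed in general. For smooth targets it is replaced by a dimension-free factor.
3. Third, we deduce that the worst isotropic target needs $\Theta(\sqrt d)$ intermediate distributions and has optimal error $\Theta(d/N)$, with no logarithmic factors.

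## 2 Background

**Annealed estimators.** The target is $p_1=f_1/Z_1$, where $f_1$ is known, and the proposal $p_0$ is normalized. A *chain* is a sequence of densities $\pi_0=p_0,\pi_1,\dots,\pi_K=p_1$, each known up to a constant. The annealed Bregman estimators of [1] add up $K$ independent estimates of the successive log-ratios. They include importance sampling, bridge sampling and noise-contrastive estimation (NCE).

**Estimation error.** Suppose one ratio is estimated from $n$ samples, a fraction $1-w$ from $p$ and a fraction $w$ from $q$. The smallest asymptotic mean squared error (MSE) is attained by NCE and equals $v_w(p,q)/n$ [1, 3], where

$$v_w(p,q)=\frac1{w(1-w)}\left[\Big(\int\frac{pq}{(1-w)p+wq}\Big)^{-1}-1\right].$$

This is controlled by the *overlap* $\alpha(p,q)=\int\min(p,q)=1-\mathrm{TV}(p,q)$. As checked in Appendix B,

$$v_w\ge\frac{(1-\alpha)^2}{2\alpha}\quad\text{for all }w,\qquad v_{1/2}\le\frac{4(1-\alpha)}{\alpha}.\tag{1}$$

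If step $k$ has coefficient $v_k$ and a budget of $N$ samples is divided optimally among the steps, then to first order in $1/N$,

$$N\cdot\mathrm{MSE}=\Big(\sum_{k=0}^{K-1}\sqrt{v_k}\Big)^2.\tag{2}$$

A continuous path $(\pi_t)$ has Fisher–Rao length $\int\sqrt{I(t)}\,dt$, where $I(t)=\mathbb E_{\pi_t}(\partial_t\log\pi_t)^2$.

**Moments and negentropy.** Let $\mathcal L_d$ be the set of log-concave probability densities on $\mathbb R^d$, and let $\gamma$ be the standard Gaussian. For $p\in\mathcal L_d$, let $\gamma_p$ be the Gaussian with the same mean and covariance. We call $p$ *isotropic* if $\gamma_p=\gamma$. With $h$ the differential entropy, the negentropy is

$$J(p)=\mathrm{KL}(p\,\|\,\gamma_p)=h(\gamma_p)-h(p).$$

Let $G(p,q)$ be the Fisher–Rao distance between $\gamma_p$ and $\gamma_q$ within the Gaussian family, whose metric is

$$ds^2=dm^\top\Sigma^{-1}dm+\tfrac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big).$$

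Both $J$ and $G$ are invariant under invertible affine changes of variables. The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

## 3 Annealing along log-concave paths

Our question is the following: *for a given target, how small can the error be if every distribution that is sampled must be log-concave?*

**Definition of the optimal error.** For $p_0,p_1\in\mathcal L_d$, let $\mathcal E(p_0,p_1)$ be the infimum of (2) over all $K$, all chains in $\mathcal L_d$ and all sampling fractions. Every hyperparameter considered in [1] is optimized in $\mathcal E$.

Let $\kappa(p_0,p_1)$ be the least number of steps of a chain in $\mathcal L_d$ whose successive overlaps are at least $1/2$. The two quantities are equivalent (Appendix B):

$$\tfrac14\,\mathcal E\le\kappa^2\le C(1+\mathcal E).\tag{3}$$

Along a continuous path, $\mathrm{TV}(\pi_s,\pi_t)\le\frac12\int_s^t\sqrt I$. A log-concave path of length $\ell$ therefore gives $\kappa\le\lceil\ell\rceil$, so our lower bounds also apply to Fisher–Rao lengths.

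**The softened geometric path.** The ordinary geometric path is discontinuous at its start when the target has bounded support. We therefore soften the target. With $m$ the mean of $p_1$, set

$$\tilde f_1(x)=f_1(m)\,\sup_{s\ge1}\ e^{-4d(s-1)}\left(\frac{f_1\big(m+(x-m)/s\big)}{f_1(m)}\right)^{s},\tag{4}$$

and let $\tilde p_1$ be its normalization. Evaluating (4) is a one-dimensional convex optimization. For the indicator of a centered convex body with gauge $\|\cdot\|_\Omega$, it equals $\exp(-4d(\|x\|_\Omega-1)_+)$, a penalty of the kind used by Applegate and Kannan [15].

The *softened geometric path* has three parts:

1. a geodesic of Gaussians from $p_0$ to $\gamma_{p_1}$;
2. the geometric path $\pi_t\propto\gamma_{p_1}^{1-t}\tilde f_1^{\,t}$;
3. a single step from $\tilde p_1$ to $p_1$.

It uses the first two moments of the target, but not $Z_1$.

## 4 Statistical analysis of log-concave paths

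We state the main result first and then its components. All proofs are in the appendices.

**Theorem 1 (Optimal error of log-concave annealing).** *Let $p_0$ be Gaussian and $p_1\in\mathcal L_d$. Write $G=G(p_0,p_1)$ and $\bar J=1+J(p_1)$. Then*

$$c\,\big(G^2+\bar J\big)\ \le\ 1+\mathcal E(p_0,p_1)\ \le\ C\Big(G^2+\bar J\log\big(2+d/\bar J\big)\Big).$$

*The upper bound is achieved by a discretization of the softened geometric path.*

The two sides agree up to constants whenever the negentropy is proportional to the dimension. The term $G^2$ disappears when the proposal is moment-matched. No choice of Gaussian proposal removes the term $\bar J$.

### 4.1 A lower bound for all paths

The derivative of $J$ along a path is the covariance of the score $\partial_t\log\pi_t$ with $\log(\pi_t/\gamma_{\pi_t})$. We therefore need to bound the variance of this log-likelihood ratio by its mean.

**Theorem 2 (Variance of the log-likelihood ratio).** *For every $d$ and every $p\in\mathcal L_d$,*

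$$\operatorname{Var}_p\Big(\log\frac p{\gamma_p}\Big)\le108\,J(p).$$

*If $p$ is isotropic and $S_n=n^{-1/2}(X_1+\dots+X_n)$ with independent $X_i\sim p$, then $W_2^2(S_n,\gamma)\le108\,J(p)/n$.*

For the uniform distribution on an isotropic convex body, the first inequality reads $\operatorname{Var}|X|^2\le432\,J$. Since $J\le Cd$ by the slicing theorem [22], this recovers the thin-shell bound $\operatorname{Var}|X|^2\le Cd$. It improves that bound whenever $J=o(d)$.

**Theorem 3 (Error of any log-concave chain).** *For $p_0,p_1\in\mathcal L_d$, let*

$$\Delta=G(p_0,p_1)+\big|\sqrt{J(p_0)}-\sqrt{J(p_1)}\big|.$$

*Then $1+\mathcal E(p_0,p_1)\ge c\Delta^2$. Moreover, every chain in $\mathcal L_d$ with $K\le c\Delta$ steps has*

$$N\cdot\mathrm{MSE}\ge K^2e^{c\Delta/K}.$$

Auxiliary variables do not help as long as the joint densities are log-concave. Marginalization preserves log-concavity and can only increase overlaps, and the proof uses nothing else about the chain.

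### 4.2 The geometric path

**Theorem 4 (Length of the softened geometric path).** *For every $p_1\in\mathcal L_d$, the density $\tilde p_1$ is log-concave and $p_1\le2\tilde p_1$. The geometric path from $\gamma_{p_1}$ to $\tilde p_1$ has squared length at most $C\bar J\log(2+d/\bar J)$.*

For smooth targets, softening is unnecessary and the dimension drops out.

**Theorem 5 (Length of the ordinary geometric path).** *Let $p_1=e^{-V}$ be isotropic, with $V\in C^2(\mathbb R^d)$ and $0\preceq\nabla^2V\preceq\beta\,\mathrm{Id}$ for some $\beta\ge1$. The geometric path from $\gamma$ to $p_1$ has squared length at most $2J(p_1)\log(2+\beta)$.*

By Theorem 3, the ordinary geometric path with a good schedule is then optimal among all log-concave paths, up to a factor $C\log(2+\beta)$ in $1+\mathcal E$.

### 4.3 The logarithmic factor

A second lower bound, based on optimal transport, shows that the logarithm in Theorem 1 is needed.

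**Theorem 6 (Distortion of the Brenier map).** *Let $p_0,p_1\in\mathcal L_d$, and let $T$ be the Brenier map from $p_0$ to $p_1$. Then*

$$1+\mathcal E(p_0,p_1)\ge c\,\mathbb E_{p_0}\|\log\nabla T\|^2.$$

*In particular, let $p_1$ be uniform on a product of $k$ isotropic Euclidean balls of dimension $n\ge C$, so that $d=kn$. Then $\bar J\asymp k\log n$ and*

$$1+\mathcal E(\gamma,p_1)\asymp k\log^2n\asymp\bar J\log(2+d/\bar J).$$

### 4.4 Number of distributions

**Theorem 7 (Worst-case number of steps).** *For all $p_0,p_1\in\mathcal L_d$,*

$$c\,G(p_0,p_1)-C\ \le\ \kappa(p_0,p_1)\ \le\ G(p_0,p_1)+C\sqrt d.$$

*The supremum of $\kappa(\gamma,p_1)$ over isotropic $p_1\in\mathcal L_d$ is of order $\sqrt d$. For each such $p_1$ and each $\varepsilon\in(0,1)$, a total of $Cd/\varepsilon^2$ exact samples along the softened geometric path suffices to estimate $Z_1$ to relative error $\varepsilon$ with probability $3/4$.*

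## 5 Examples

The theorems give the order of the optimal error in the following cases. The proposal is $\gamma$ throughout.

| Target | $G^2$ | $J$ | $1+\mathcal E$ |
|---|---|---|---|
| $\mathcal N(m,\mathrm{Id})$, $\lvert m\rvert\ge2$ | $\asymp\log^2\lvert m\rvert$ | $0$ | $\asymp\log^2\lvert m\rvert$ |
| $\mathcal N(0,2\,\mathrm{Id})$ | $\frac d2\log^22$ | $0$ | $\asymp d$ |
| Isotropic cube | $0$ | $\frac d2\log\frac{\pi e}6$ | $\asymp d$ |
| Isotropic $k$-cube times a standard Gaussian | $0$ | $\frac k2\log\frac{\pi e}6$ | $\asymp k$ |
| Isotropic ball, $d\ge C$ | $0$ | $\frac12\log d+O(1)$ | $\asymp\log^2d$ |

The second row is one of the targets used in [1]. Its unconstrained optimal error is at most $\pi^2/N$, so log-concavity costs a full factor of $d$.

In the fourth row, the upper bound comes from applying Theorem 1 in dimension $k$ and keeping the Gaussian factor fixed. This row attains the lower bound of Theorem 1, and products of balls attain the upper bound.

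## 6 Related work and Limitations

Gelman and Meng [2] optimized the path without constraints and within parametric families. Later work designed paths by averaging moments [5], by optimizing splines [6], and by fitting a Gaussian reference [7]. Theorem 1 compares moment matching with every log-concave alternative, one target at a time.

Lovász and Vempala [8] integrate well-rounded log-concave functions using $\sqrt d$ phases times a logarithmic factor; see [14] for recent progress on Gaussian cooling. To our knowledge, Theorem 7 is the first bound without a logarithm for general isotropic log-concave targets. Kalai and Vempala [9] showed that about $\sqrt d$ log-concave phases are needed for a worst-case instance of convex optimization. Ge, Lee and Lu [13] proved worst-case query lower bounds. The works [10, 11, 12] optimize the schedule and the estimator along a fixed Gibbs family, and our use of concavity of the log-normalizer follows [10]. None of these gives a lower bound for each target over all log-concave paths.

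Theorem 2 builds on Chen and Klartag [16], who proved $\mathbb E\|H-\mathrm{Id}\|^2\le d$ for the Hessian $H$ of the moment map [18]. We use their differential identity and their symmetrization of third derivatives. The new step replaces $d$ by the negentropy, using a nonlinear test function and the entropic form of the Santaló inequality (compare [34]). Earlier results bound the variance of $\log p$ by $d$ [21], or bound entropy in terms of Stein discrepancy and Fisher information [20], which is the opposite direction.

The covariance part of Theorem 3 uses Letwin's inequality [17]. Theorem 6 adapts McCann's transport proof of the Prékopa–Leindler inequality, and measures Hessians as Klartag and Kolesnikov do [31]. Lemma 4 is related to comparisons of Gaussian and log-concave averages of norms [32].

Our results have several limitations.

- As in [1], we assume perfect sampling and do not count its cost.
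- The lower bounds concern estimators that obtain each successive ratio from samples. They do not cover methods that learn a transport map or a non-Gaussian proposal with known normalization.
- The upper bounds take the mean and covariance as given and use a target-dependent schedule.
- For an individual target, Theorem 1 can leave a logarithmic gap. The examples show that $G$, $J$ and $d$ alone cannot close it.
- For a non-Gaussian proposal, we determine the order of $\kappa$ only up to an additive $O(\sqrt d)$.

## 7 Conclusion

Among log-concave paths, the cost of annealing from a Gaussian splits into a cost for mismatched moments and a cost for non-Gaussianity, measured by negentropy (Theorem 1). For a log-concave target, one should match the first two moments and then follow the geometric path, softening the target if it is not smooth (Theorems 4 and 5). Any other log-concave path gains at most a logarithmic factor. When the negentropy is large, the constant error of the arithmetic path is available only by giving up log-concavity (Theorem 3).

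# Appendices

The results quoted from the literature are stated as (F1)–(F7) in Appendix D. We write $b(\lambda)=\lambda-1-\log\lambda$. Since $b(\lambda)=\int_1^\lambda\frac{s-1}s\,ds$,

$$\frac{(\lambda-1)^2}{2\max(1,\lambda)}\le b(\lambda)\le\frac{(\lambda-1)^2}{2\min(1,\lambda)}.\tag{5}$$

## A The variance inequality

**Proof of Theorem 2.** *Variance of the log-likelihood ratio*

By affine invariance, take $p$ isotropic and write $J=J(p)$. Until Step 5, assume that $p$ is regular in the sense of (F1), and use the notation of (F1). Translate $\psi$ so that $\nu$ is centered. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$. In Steps 1–3, expectations are under $\nu$.

*Step 1: an entropy bound.* Integration by parts gives

$$\mathbb E\psi+\int\psi^*p=\mathbb E\langle y,\nabla\psi(y)\rangle=d.$$

We have $h(\nu)=\mathbb E\psi$. Nonnegativity of relative entropy and (F2) give

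$$h(p)\le\int\psi^*p+\log\int e^{-\psi^*}\le\int\psi^*p+d\log2\pi.$$

Hence $h(\nu)+h(p)\le2h(\gamma)$. The Monge–Ampère equation gives $-\mathbb E\log\det H=h(\nu)-h(p)$. Since $\mathbb E\operatorname{tr}H=d$,

$$\mathbb E\sum_ib(\lambda_i)=h(\nu)-h(p)\le2J.\tag{6}$$

The function $b$ grows only linearly, so it remains to control the squares of the large eigenvalues.

*Step 2: a test function for large eigenvalues.* Let $F(\lambda)=(\lambda-1)_+^2/\lambda$. This function is convex and $C^1$ on $(0,\infty)$, with

$$F'(\lambda)=(1-\lambda^{-2})_+,\qquad(\lambda-2)_+\le F(\lambda)\le\lambda.$$

Put $B=F(H)$, a bounded positive semidefinite $C^1$ matrix field. At a given point, choose an orthonormal basis that diagonalizes $H$. The Daleckii–Krein formula [33] gives $\partial_aB_{ij}=\theta_{ij}\psi_{aij}$, where $\theta_{ij}\in[0,1]$ is the divided difference of $F$ at $\lambda_i,\lambda_j$.

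The weights $w_{aij}=\psi_{aij}^2/(\lambda_a\lambda_i\lambda_j)$ are symmetric in their three indices. In terms of them,

$$\begin{aligned}
A_1&:=\sum_{ij}\Gamma(B_{ij},H_{ij})=\sum_{aij}w_{aij}\,\lambda_i\lambda_j\theta_{ij},\\
A_2&:=\operatorname{tr}(BQ)=\sum_{aij}w_{aij}\,\frac{\lambda_iF(\lambda_i)+\lambda_jF(\lambda_j)}2,\\
A_3&:=\sum_{ij}\Gamma(B_{ij},B_{ij})=\sum_{aij}w_{aij}\,\lambda_i\lambda_j\theta_{ij}^2.
\end{aligned}$$

Since $\theta_{ij}\in[0,1]$, we have $A_1\ge A_3$. With $\lambda=\max(\lambda_i,\lambda_j)$, convexity gives $\theta_{ij}\le F'(\lambda)\le2(\lambda-1)_+/\lambda$. Therefore $\lambda_i\lambda_j\theta_{ij}^2\le4\lambda F(\lambda)$, and $A_2\ge A_3/8$.

Multiply $LH+H\succeq Q$ by $\chi_RB$, take the trace and integrate by parts:

$$\mathbb E[\chi_R\operatorname{tr}(BH)]\ge\mathbb E[\chi_R(A_1+A_2)]+\sum_{ij}\mathbb E[B_{ij}\Gamma(\chi_R,H_{ij})].$$

The last sum tends to zero by Cauchy–Schwarz and (F1). Fatou's lemma then yields

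$$\mathbb E\operatorname{tr}(BH)\ge\tfrac98\,\mathbb EA_3.\tag{7}$$

*Step 3: the Stein discrepancy.* The Brascamp–Lieb inequality, applied to each entry of $B$, gives $\mathbb EA_3\ge\mathbb E\|B\|^2-\|\mathbb EB\|^2$. Since $0\preceq\mathbb EB\preceq\mathbb EH=\mathrm{Id}$, we have $\|\mathbb EB\|^2\le\mathbb E\operatorname{tr}B$. Using $F(\lambda)\ge\lambda-2$ in (7),

$$\mathbb E\sum_i\lambda_iF(\lambda_i)\ge\tfrac98\,\mathbb E\sum_i(\lambda_i-3)F(\lambda_i).$$

Rearranging and applying (5),

$$\mathbb E\sum_i(\lambda_i-1)_+^2\le27\,\mathbb E\sum_iF(\lambda_i)\le54\,\mathbb E\sum_{i:\lambda_i>1}b(\lambda_i).$$

For $\lambda\le1$, (5) gives $(\lambda-1)^2\le2b(\lambda)$. Together with (6), this proves

$$\mathbb E_p\|\tau-\mathrm{Id}\|^2=\mathbb E\|H-\mathrm{Id}\|^2\le108\,J.\tag{8}$$

*Step 4: the two conclusions.* On $\Omega$, let $g=\log(p/\gamma)=|x|^2/2-V+\text{const}$. Let $u$ solve the Neumann problem (F3) for this $g$. Integrating by parts, and using $\mathbb E_p[\Delta u-\langle\nabla V,\nabla u\rangle]=0$,

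$$\operatorname{Var}_pg=\mathbb E_p\langle\nabla V-x,\nabla u\rangle=\mathbb E_p[\Delta u-\langle x,\nabla u\rangle]=\mathbb E_p\langle\mathrm{Id}-\tau,\nabla^2u\rangle.$$

By (8) and (F3), the right side is at most $\sqrt{108J}\sqrt{\operatorname{Var}_pg}$. This is the first claim.

The sum $S_n$ has the Stein kernel $\mathbb E[n^{-1}\sum_i\tau(X_i)\mid S_n]$. Since $\mathbb E_p\tau=\mathrm{Id}$, independence and Jensen's inequality bound its squared $L^2$ distance to $\mathrm{Id}$ by $108J/n$. The second claim follows from (F5).

*Step 5: approximation.* For general $p$, convolve with a small Gaussian, restrict to a large ball, normalize and whiten. This produces regular densities $p^{(j)}$ that converge weakly to $p$. By (F6) they converge almost everywhere under a common exponential envelope, so $J(p^{(j)})\to J$. The first claim passes to the limit by Fatou's lemma. The second passes to the limit by lower semicontinuity of $W_2$. ∎

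## B Lower bounds

**Proof of (1).** By symmetry, assume $w\le1/2$. Put $\mu=(1-w)p+wq$. Substituting $p=\mu+w(p-q)$ and $q=\mu-(1-w)(p-q)$ gives

$$\int\frac{pq}\mu=1-w(1-w)\int\frac{(p-q)^2}\mu,\qquad\text{so}\qquad v_w=\frac{\int(p-q)^2/\mu}{\int pq/\mu}.$$

On $\{q>p\}$, the function $q-p$ has integral $1-\alpha$, and $\mu$ has mass at most $w+\alpha$. By Cauchy–Schwarz, the numerator is at least $(1-\alpha)^2/(w+\alpha)$. Since $\mu\ge w\max(p,q)$, the denominator is at most $\min(1,\alpha/w)\le2\alpha/(w+\alpha)$. This proves the first bound. The second follows from $2pq/(p+q)\ge\min(p,q)$. ∎

Set $\delta=1/50$. Call $p,q\in\mathcal L_d$ *adjacent* if $q\le(1+\delta)p$ or $p\le(1+\delta)q$.

**Lemma 1.** *Let $\rho$ be a pseudometric on $\mathcal L_d$, possibly taking infinite values, that is at most $3$ on adjacent pairs. For every chain in $\mathcal L_d$ with overlaps $\alpha_k$,*

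$$\rho(p_0,p_1)\le C\sum_k\Big(1+\log\frac1{\alpha_k}\Big)\qquad\text{and}\qquad\rho(p_0,p_1)\le C\Big(1+\sum_k\sqrt{v_k}\Big).$$

*Proof.* Let $p,q\in\mathcal L_d$ have overlap $\alpha\in(0,1)$. For $u>0$, define

$$q_u(x)=e^u\sup_yq(y)e^{-|x-y|/u}.$$

This function is log-concave in $x$ and increasing in $u$. It is continuous in $u$, because $\log q_u(x)-u$ is a finite convex function of $1/u$. It tends to $q$ almost everywhere as $u\to0$, and to infinity as $u\to\infty$.

The log-concave functions $\min(p,q_u)$ thus increase from $\min(p,q)$ to $p$, and their mass takes every value in $(\alpha,1)$. Select those of mass $\alpha(1+\delta)^j<1$, add the two endpoints, and normalize. Consecutive densities are then adjacent. Doing the same with $p$ and $q$ exchanged gives

$$\rho(p,q)\le C\big(1+\log(1/\alpha)\big).\tag{9}$$

Summing (9) along the chain proves the first bound.

For the second, call step $k$ *long* if $\alpha_k\le3/4$. By (1), a long step satisfies $1+\log(1/\alpha_k)\le C\sqrt{v_k}$.

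Divide each maximal run of the remaining steps into blocks, closing a block as soon as its sum of $1-\alpha_k$ reaches $1/4$. By the triangle inequality for total variation, the endpoints of each block have overlap at least $1/2$. Each block therefore contributes at most $C$, by (9).

Since $1-\alpha_k\le\sqrt{2v_k}$, there are at most $C\sum_k\sqrt{v_k}$ closed blocks. The number of unfinished blocks is at most one more than the number of long steps. Adding up the contributions proves the second bound. ∎

**Proof of (3).** An overlap of at least $1/2$ gives $v_{1/2}\le4$, so $\mathcal E\le4\kappa^2$. The other inequality is Lemma 1 with $\rho=\kappa$. ∎

**Lemma 2.** *If $p$ and $q$ are adjacent, then $G(p,q)\le1$ and $|\sqrt{J(p)}-\sqrt{J(q)}|\le2$.*

*Proof.* We may assume that $q\le(1+\delta)p$ and that $p$ is isotropic. Then $\chi^2(q\|p)\le\delta$, so for every $u\in L^2(p)$,

$$|\mathbb E_qu-\mathbb E_pu|\le\sqrt{\delta\operatorname{Var}_pu}.\tag{10}$$

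Let $m,\Sigma$ be the mean and covariance of $q$. Apply (10) to linear functions, and to quadratic forms using (F4). This gives

$$|m|^2\le\delta,\qquad\|\Sigma-\mathrm{Id}\|\le\sqrt{8\delta}+\delta\le\tfrac12.$$

Along the straight segment from $(0,\mathrm{Id})$ to $(m,\Sigma)$, the covariance is at least $\mathrm{Id}/2$. Hence $G^2\le2|m|^2+2\|\Sigma-\mathrm{Id}\|^2\le1$. By (5), we also have

$$\mathrm{KL}(\gamma_q\|\gamma)\le\tfrac12|m|^2+\tfrac12\|\Sigma-\mathrm{Id}\|^2\le\tfrac14.$$

Now decompose $\mathrm{KL}(q\|\gamma)$ in two ways:

$$J(q)+\mathrm{KL}(\gamma_q\|\gamma)=\mathrm{KL}(q\|p)+\mathbb E_q\log(p/\gamma).$$

Here $0\le\mathrm{KL}(q\|p)\le\delta$. Applying (10) to $u=\log(p/\gamma)$ and using Theorem 2,

$$|J(q)-J(p)|\le\tfrac14+\tfrac32\sqrt{J(p)}.$$

If the square roots differed by more than $2$, the left side would exceed $2(\sqrt{J(p)}+\sqrt{J(q)})\ge1+\frac32\sqrt{J(p)}$. This is a contradiction. ∎

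**Proof of Theorem 3.** *Error of any log-concave chain*

By Lemma 2, Lemma 1 applies to the pseudometric $\Delta$. Its second bound gives $1+\mathcal E\ge c\Delta^2$.

Its first bound shows that the average $\bar s$ of $s_k=\log(1/\alpha_k)$ is at least $c_1\Delta/K-1$, for a universal $c_1>0$. If $K\le c_1\Delta/6$, then $\bar s\ge5c_1\Delta/(6K)\ge5$. By (1), $\sqrt{v_k}\ge\sqrt2\sinh(s_k/2)$. Jensen's inequality then gives

$$\Big(\sum_k\sqrt{v_k}\Big)^2\ge K^2(\cosh\bar s-1)\ge K^2e^{\bar s/2}.\qquad∎$$

**Proof of Theorem 6.** *Distortion of the Brenier map*

For $p\in\mathcal L_d$, let $T_p$ be the Brenier map from $p_0$ to $p$, and let $H_p=\nabla T_p$. The function $\operatorname{dist}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|$ is a metric on positive definite matrices [33]. Hence

$$\rho(p,q)=\big(\mathbb E_{p_0}\operatorname{dist}(H_p,H_q)^2\big)^{1/2}$$

is a pseudometric, and $\rho(p_0,p_1)^2=\mathbb E_{p_0}\|\log\nabla T\|^2$.

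Suppose $q\le2p$, and let $e^{s_1},\dots,e^{s_d}$ be the eigenvalues of $H_p^{-1}H_q$. Log-concavity and (F7a) give

$$p\Big(\frac{T_p+T_q}2\Big)\ge\sqrt{\tfrac12\,p(T_p)\,q(T_q)}=\frac{p_0}{\sqrt{2\det H_p\det H_q}}.$$

Multiply by $\det\frac{H_p+H_q}2$ and integrate. By (F7a) the left side integrates to at most $1$, so

$$\sqrt2\ge\mathbb E_{p_0}\prod_i\cosh(s_i/2)\ge1+\tfrac18\,\mathbb E_{p_0}\sum_is_i^2.$$

Thus $\rho\le2$ on adjacent pairs, and Lemma 1 proves the first claim.

The isotropic ball in $\mathbb R^n$ has radius $R=\sqrt{n+2}$. By Stirling's formula, its negentropy is $\frac12\log n+O(1)$. The Brenier map from the Gaussian is radial and sends radius $r$ to $R\,P_n(r)^{1/n}$, where $P_n$ is the distribution function of the $\chi_n$ law. Its radial eigenvalue is at most $RP_n'/(nP_n)$.

The densities $P_n'$ are bounded uniformly in $n$. This eigenvalue is therefore at most $C/\sqrt n$ on the event $\{P_n(|x|)\ge1/2\}$, which has probability $1/2$.

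For a product of $k$ balls, negentropies add and the Brenier map acts on each block separately. Hence $\bar J\asymp k\log n$ and $1+\mathcal E\ge ck\log^2n$. The matching upper bound is that of Theorem 1. ∎

## C Upper bounds

By affine invariance, let the target $p=e^{-V}$ be isotropic. Write $X\sim p$, $J=J(p)$ and $U=V-V(0)$. By (F6),

$$U(0)=0,\qquad U\ge-d,\qquad\mathbb EU(X)\le d.$$

The softened density (4) is $\tilde p\propto e^{-\tilde U}$, where

$$\tilde U(x)=\inf_{s\ge1}P(x,s),\qquad P(x,s)=sU(x/s)+4d(s-1).$$

The function $P$ is jointly convex, so $\tilde U$ is convex. It satisfies $-d\le\tilde U\le U$. It is finite everywhere, because $0$ lies in the interior of the support of $p$.

**Lemma 3.** *The following hold:*

1. *$p\le2\tilde p$;*
2. *$\mathrm{KL}(\tilde p\|\gamma)\le2J+3$;*
3. *$\log(\gamma/\tilde p)\le\tilde U+2d$;*
4. *$\mathbb E\tilde U(aX)\le5ad$ for every $a\ge1$.*

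*Proof.* Since $U$ is convex and $U(0)=0$, the function $s\mapsto sU(x/s)$ is nonincreasing. Hence $P(x,s')\le P(x,s)+4d(s'-s)$ for $s'\ge s$, and

$$e^{-\tilde U(x)}\le4d\int_1^\infty e^{-P(x,s)}\,ds.$$

From $U\ge-d$ and $s^d\le e^{d(s-1)}$ we get

$$e^{-P(x,s)}\le s^{-d}e^{-U(x/s)}e^{-2d(s-1)}.$$

Let $Z=\int e^{-U}$ and $\tilde Z=\int e^{-\tilde U}$. Let $r$ be the density of $\Theta X$, where $\Theta-1$ is an independent exponential variable of rate $2d$. The last two displays give $e^{-\tilde U}\le2Zr$. Therefore

$$Z\le\tilde Z\le2Z,\qquad p\le2\tilde p,\qquad\tilde p\le2r.$$

This proves claim 1.

For claim 2, convexity of relative entropy gives

$$\mathrm{KL}(r\|\gamma)\le J+d\,\mathbb E\Big[\frac{\Theta^2-1}2-\log\Theta\Big]\le J+d\,\mathbb E(\Theta-1)^2\le J+\tfrac12.$$

Write $r=(\tilde p+r')/2$ for a probability density $r'$. The Jensen–Shannon divergence of $\tilde p$ and $r'$ is at most $\log2$. Thus $\frac12\mathrm{KL}(\tilde p\|\gamma)\le\mathrm{KL}(r\|\gamma)+\log2$, and claim 2 follows.

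Jensen's inequality gives $\log Z=V(0)\le h(p)\le\frac d2\log(2\pi e)$. Hence $\log(\gamma/\tilde p)\le\tilde U+d/2+\log2$, which implies claim 3.

Taking $s=a$ gives $\tilde U(ax)\le aU(x)+4d(a-1)$, which implies claim 4. ∎

To control the start of the geometric path, we need a distribution close to $\gamma$ under which $\tilde U$ is not too large. We approximate a Gaussian by a sum of copies of $X$, absorb the error into a smaller Gaussian, and repeat.

**Lemma 4.** *For every integer $n\ge1$, there are a random vector $Y$ and a number $a\in[1,2\sqrt n]$ such that $\mathrm{KL}(Y\|\gamma)\le CJ/n$ and*

$$\mathbb Ef(Y)\le\mathbb Ef(aX)$$

*for every convex $f:\mathbb R^d\to\mathbb R$ that is bounded below.*

*Proof.* For $k\ge0$, set $\eta_k=4^{-k}\sqrt{15}/4$ and $n_k=4^kn$. Then $\sum_k\eta_k^2=1$, and

$$a:=\sum_k\eta_k\sqrt{n_k}=\tfrac12\sqrt{15n}\in[1,2\sqrt n].$$

By Theorem 2, there are independent pairs $(\xi_k,Y_k)$ such that $\xi_k\sim\gamma$, the vector $Y_k$ has the law of $S_{n_k}$, and $R_k=\xi_k-Y_k$ satisfies $\mathbb E|R_k|^2\le108J/n_k$. Let $Y=\sum_k\eta_kY_k$. All series here converge absolutely almost surely.

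The vector $Y$ is a convex combination of the vectors $aY_k/\sqrt{n_k}$, with weights $\eta_k\sqrt{n_k}/a$. Each of these vectors is distributed as an average of copies of $aX$. Jensen's inequality gives the bound on $\mathbb Ef(Y)$.

Next define $\xi'_0=\xi_0$ and $\xi'_{k+1}=\xi_{k+1}-4R_k$. Since $4\eta_{k+1}=\eta_k$,

$$\sum_k\eta_k\xi'_k=\sum_k\eta_k(\xi_k-R_k)=Y,\qquad\text{while}\qquad\sum_k\eta_k\xi_k\sim\gamma.$$

The pairs with index at most $k$ determine $\xi'_0,\dots,\xi'_k$. Given these pairs, $\xi'_{k+1}$ has law $\mathcal N(-4R_k,\mathrm{Id})$. The chain rule and convexity of relative entropy give, for every $j$,

$$\mathrm{KL}\big((\xi'_k)_{k\le j}\,\big\|\,(\xi_k)_{k\le j}\big)\le8\sum_k\mathbb E|R_k|^2\le CJ/n.$$

Apply data processing to the partial sums, and let $j\to\infty$ using lower semicontinuity. ∎

**Proof of Theorem 4.** *Length of the softened geometric path*

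The first assertions were proved above. Let

$$\Phi(t)=-\log\int\gamma^{1-t}\tilde p^{\,t},\qquad\pi_t=\gamma^{1-t}\tilde p^{\,t}e^{\Phi(t)},\qquad D(t)=\mathrm{KL}(\pi_t\|\gamma).$$

Both endpoint densities are positive everywhere, so the path is continuous in $L^1$ on $[0,1]$. On $(0,1)$, differentiation gives $I=-\Phi''$ and $D=\Phi-t\Phi'$. Hence $D'(t)=tI(t)$. By Cauchy–Schwarz, for $0<s<t<1$,

$$\int_s^t\sqrt I\le\sqrt{D(t)\log(t/s)}.\tag{11}$$

The identity $\Phi(t)=(1-t)D(t)+t\,\mathrm{KL}(\pi_t\|\tilde p)$ shows that $D(t)\le\Phi(t)/(1-t)$.

We bound $\Phi$ in two ways. Jensen's inequality under $\tilde p$ gives $\Phi(t)\le(1-t)\mathrm{KL}(\tilde p\|\gamma)$. By Lemma 3,

$$D(t)\le3\bar J\qquad(0<t<1).\tag{12}$$

Alternatively, apply the Gibbs variational inequality with the vector $Y$ of Lemma 4. By claims 3 and 4 of Lemma 3,

$$\Phi(t)\le-\log\mathbb E_\gamma e^{-t(\tilde U+2d)}\le\mathrm{KL}(Y\|\gamma)+t\big(\mathbb E\tilde U(Y)+2d\big)\le\frac{CJ}n+12\,td\sqrt n.$$

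Put $t_0=\min(1/2,\bar J/d)$. For $t\le t_0$, choose $n=\lceil(t_0/t)^{2/3}\rceil$. Since $dt_0\le\bar J$,

$$D(t)\le2\Phi(t)\le C\bar J\,(t/t_0)^{2/3}.\tag{13}$$

Use (11) and (12) on $[t_0,1)$. Use (11) and (13) on each interval $[2^{-j-1}t_0,2^{-j}t_0]$. Summing,

$$\int_0^1\sqrt I\le\sqrt{3\bar J\log(1/t_0)}+C\sqrt{\bar J}\sum_{j\ge0}2^{-j/3}\le C\sqrt{\bar J\log(2+d/\bar J)}.\qquad∎$$

**Proof of Theorem 1.** *Optimal error of log-concave annealing*

The lower bound follows from Theorem 3, since $J(p_0)=0$ and $1+\mathcal E\ge1$.

For the upper bound, discretize the first two parts of the softened geometric path into pieces of length at most $1$. The final step has overlap at least $1/2$, because $p_1\le2\tilde p_1$. Thus

$$\kappa(p_0,p_1)\le G+C\sqrt{\bar J\log(2+d/\bar J)},\tag{14}$$

and (3) concludes the proof. ∎

**Proof of Theorem 5.** *Length of the ordinary geometric path*

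Let $T$ be the Brenier map from $p=p_1$ to $\gamma$. Let $\lambda_i$ be the eigenvalues of $\nabla T$, and put $W=W_2(p,\gamma)$. By (F7b), $T$ is $\sqrt\beta$-Lipschitz. The change of variables formula, the smoothness of $V$ and integration by parts give

$$\mathrm{KL}(\gamma\|p)=\mathbb E_p\big[V(T)-V-\log\det\nabla T\big]\le\frac\beta2W^2+\mathbb E_p\sum_ib(\lambda_i).$$

By (F7c), $J\ge\frac12W^2+\mathbb E_p\sum_ib(1/\lambda_i)$.

Moreover, $b(\lambda)\le\max(1,\lambda)\,b(1/\lambda)$. For $\lambda\ge1$, this is the inequality $2(\lambda-1)\le(\lambda+1)\log\lambda$. For $\lambda\le1$, it is $\lambda-1/\lambda\le2\log\lambda$. Hence $\mathrm{KL}(\gamma\|p)\le\beta J$.

The identities in the proof of Theorem 4, with $p$ in place of $\tilde p$, give

$$\int_0^1tI(t)\,dt\le J,\qquad\int_0^1I(t)\,dt=J+\mathrm{KL}(\gamma\|p)\le(1+\beta)J.$$

With $a=1/(1+\beta)$, Cauchy–Schwarz yields

$$\Big(\int_0^1\sqrt I\Big)^2\le\int_0^1(t+a)I(t)\,dt\int_0^1\frac{dt}{t+a}\le2J\log(2+\beta).\qquad∎$$

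**Proof of Theorem 7.** *Worst-case number of steps*

By (F6), $J(p)\le Cd$. The function $x\mapsto x\log(2+d/x)$ is increasing, so (14) gives $\kappa(\gamma_p,p)\le C\sqrt d$. Passing through $\gamma_{p_0}$ and $\gamma_{p_1}$ proves the upper bound. Theorem 3 and (3) give the lower bound. Applied to the isotropic cube, they also give $\kappa(\gamma,p_1)\ge c\sqrt d$.

For the last claim, take the chain above, with $K\le C\sqrt d$ steps and unnormalized densities $g_k$. We use the paired product estimator [11], based on

$$\frac{\int g_{k+1}}{\int g_k}=\frac{\mathbb E_{\pi_k}\sqrt{g_{k+1}/g_k}}{\mathbb E_{\pi_{k+1}}\sqrt{g_k/g_{k+1}}}.$$

Each integrand has relative variance at most $(\int\sqrt{\pi_k\pi_{k+1}})^{-2}-1\le3$. Estimate each expectation from $n=\lceil CK/\varepsilon^2\rceil$ fresh samples. The product of the numerators is then unbiased, with relative variance at most $(1+3/n)^K-1$. The same holds for the product of the denominators. For $C$ large, Chebyshev's inequality shows that both have relative error at most $\varepsilon/3$ with probability $3/4$. Their ratio then has relative error at most $\varepsilon$. ∎

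## D Useful results

**(F1) Moment maps** ([18], [19], and [16, Section 2, Lemmas 3.1, 3.3 and A.1]). Call $p=e^{-V}\mathbf 1_\Omega$ *regular* if it is isotropic, $\Omega$ is a bounded open ellipsoid, and $V$ is smooth and convex near $\overline\Omega$.

For regular $p$ there is a smooth convex $\psi:\mathbb R^d\to\mathbb R$, unique up to translation, such that $\nu=e^{-\psi}$ is a probability density, $\nabla\psi$ is a diffeomorphism onto $\Omega$, and

$$p(\nabla\psi)\det\nabla^2\psi=e^{-\psi}.$$

Put $H=\nabla^2\psi$ and $\Gamma(u,v)=\langle H^{-1}\nabla u,\nabla v\rangle$. Let $L$ be the operator with $\mathbb E_\nu[vLu]=-\mathbb E_\nu\Gamma(u,v)$ for compactly supported $v$. Then:

- $H$ is bounded, $\mathbb E_\nu H=\mathrm{Id}$, and $\sum_{ij}\mathbb E_\nu\Gamma(H_{ij},H_{ij})<\infty$.
- With $L$ acting entrywise, $LH+H\succeq Q$, where $Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH)$.
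- There are $\chi_R\in C_c^\infty$ with $0\le\chi_R\le1$, $\chi_R\to1$ almost everywhere, and $\mathbb E_\nu\Gamma(\chi_R,\chi_R)\to0$.
- The Brascamp–Lieb inequality $\operatorname{Var}_\nu u\le\mathbb E_\nu\Gamma(u,u)$ holds for bounded $C^1$ functions $u$.
- The field $\tau=H\circ(\nabla\psi)^{-1}$ is a Stein kernel: $\mathbb E_p\langle x,v\rangle=\mathbb E_p\langle\tau,\nabla v\rangle$ for vector fields $v$ smooth on $\overline\Omega$.

**(F2) Functional Santaló inequality** [24]. If $e^{-\psi}$ is a centered log-concave probability density and $\psi^*$ is the Legendre transform of $\psi$, then $\int e^{-\psi^*}\le(2\pi)^d$.

**(F3) Bochner–Reilly inequality** [25]. Let $p$ be regular and let $g$ be smooth on $\overline\Omega$. The equation $\Delta u-\langle\nabla V,\nabla u\rangle=g-\mathbb E_pg$, with zero normal derivative on $\partial\Omega$, has a solution that is smooth on $\overline\Omega$. It satisfies $\mathbb E_p\|\nabla^2u\|^2\le\operatorname{Var}_pg$.

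**(F4) Quadratic forms** [17, Theorem 1.2]. If $X$ is isotropic and log-concave and $A$ is symmetric, then $\operatorname{Var}\langle AX,X\rangle\le8\|A\|^2$.

**(F5) Stein discrepancy** [20]. If a centered law $\mu$ has a Stein kernel $\tau$, then $W_2^2(\mu,\gamma)\le\mathbb E_\mu\|\tau-\mathrm{Id}\|^2$.

**(F6) Log-concave densities.** If $p=e^{-V}\in\mathcal L_d$ is centered, then $V(0)\le\inf V+d$ [26], $h(p)\le\inf V+d$ [23], and $J(p)\le Cd$ [22, 23]. If densities in $\mathcal L_d$ converge weakly to a density, then they converge almost everywhere and are eventually bounded by a common function $Ae^{-a|x|}$ with $a>0$ [27].

**(F7) Optimal transport.** Derivatives of gradients of convex functions are taken in the almost-everywhere sense of Alexandrov.

- (a) The Brenier map $T$ between densities $p$ and $q$ satisfies $q(T)\det\nabla T=p$, $p$-almost everywhere. For a convex function $\varphi$ on an open convex set and a measurable $u\ge0$, one has $\int u(\nabla\varphi)\det\nabla^2\varphi\le\int u$ [28].
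- (b) If $p=e^{-V}$ on $\mathbb R^d$ and $\nabla^2V\preceq\beta\,\mathrm{Id}$, then the Brenier map from $p$ to $\gamma$ is $\sqrt\beta$-Lipschitz [29].
- (c) If $\lambda_i$ are the eigenvalues of the derivative of that map, then $\mathrm{KL}(p\|\gamma)\ge\frac12W_2^2(p,\gamma)+\mathbb E_p\sum_ib(1/\lambda_i)$ [30].
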